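\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{\bf Specificity separates causation from reverse causation,\\ confounding, selection and measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miao (2025) formalized Hill's specificity criterion as a bound on the breadth of causal effects, and showed that it removes the bias due to a shared confounder when the direction of causation is known. This paper shows that, in linear models, a bound of the same kind also determines the direction and removes the other classical sources of bias. Each of $K$ treatments may be linked to each of $P$ outcomes by a causal effect, a reverse effect, a confounder specific to the pair, or several of these together. In addition, $r$ unmeasured confounders may act on all variables. Suppose that the number of links at each variable is at most a fraction $1/2-\{3\max(r,1)/\min(K,P)\}^{1/2}$ of the size of the other group. Then, under a restriction on feedback, the covariance matrix determines $r$ and the location, type and size of every link. This holds for all values of the links and almost all values of the nuisance parameters. The constant $1/2$ is sharp, even when the direction and the locations are known. No known instrument or negative control, time order, acyclicity or non-Gaussianity is required. The result extends to classical measurement error and, in Gaussian populations, to selection on unobserved indices. An estimator that recovers the links and is asymptotically normal is given.
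\end{abstract}

\noindent\textbf{Keywords:} Hill's specificity; Measurement error; Multiple outcomes; Multiple treatments; Reverse causation; Selection bias; Unmeasured confounding

\section{Introduction}

An association found in an observational study has several standard explanations besides an effect of the treatment on the outcome. The outcome may affect the treatment, the two may have a common cause, the sample may be selected, or the variables may be mismeasured. Hill (1965) proposed his nine viewpoints as an aid to deciding when such explanations can be set aside. Among them, specificity has been regarded by many epidemiologists as having no logical basis (Rothman and Greenland, 2005).

Miao (2025) gave it one. His \emph{causal specificity} assumption bounds the number of causes of each outcome and the number of effects of each treatment. It identifies causal effects under unmeasured confounding, although no variable is known to be a negative control and the dependence among treatments and among outcomes is left free. Two premises of that analysis are hard to defend in the biobank and gene expression studies for which it is intended. The first is that outcomes do not affect treatments. Miao lists reverse causation as a possible source of false discoveries in his own application, where gene expression and obesity may well act on each other. The second is that all treatment--outcome confounding comes from a known number of shared factors. This excludes the most obvious objection to Hill's criterion: confounders can be specific too, and there can be very many of them.

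Three questions therefore decide how far specificity can be trusted. (i) Can it tell whether a treatment causes an outcome, the outcome causes the treatment, or the two share a confounder of their own? (ii) Can it do so when broad confounding, selection and measurement error are present as well? (iii) How much specificity is needed?

This paper answers these questions for linear models. The answer to the first two is yes, outside a null set of nuisance parameters. The answer to the third is a majority rule: up to a margin that vanishes as the numbers of treatments and outcomes grow, each variable needs to have fewer links than half the size of the other group. At one half, identification fails even for an analyst who knows the direction of causation, knows where the effects are, and faces a single confounder. Thus, measured by the breadth that can be tolerated, reverse causation and specific confounding cost nothing asymptotically beyond the links they occupy. The additional information comes from the dependence within each group of variables, which Miao's model permits but does not use.

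Section 2 sets out the model and assumptions. Section 3 states the identification theorem and its sharpness, and compares it with earlier work. Section 4 treats estimation, Section 5 treats measurement error and selection, and Section 6 returns to Hill's criteria. All proofs are in the supplementary material, which follows Section 6.

\section{Specificity without a known direction}

\subsection{Notation and problem setting}

Let $X=(X_1,\ldots,X_K)^\top$ and $Y=(Y_1,\ldots,Y_P)^\top$ be centred observed vectors with joint covariance matrix $\Sigma$. We keep the names treatments and outcomes, but they now only label two groups of variables. Let $U$ be a vector of $r\geq0$ unobserved confounders. The model is
\begin{equation}\label{mdl}
\begin{gathered}
Y=\beta^\top X+\alpha^\top U+\varepsilon,\qquad X=\gamma Y+\zeta^\top U+\eta,\\
\var(U)=I_r,\qquad \cov(U,\eta)=0,\qquad \cov(U,\varepsilon)=0,\qquad \cov(\eta,\varepsilon)=\xi .
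\end{gathered}
\end{equation}
The joint covariance of $(\eta,\varepsilon)$ is positive definite, and the dependence within $\eta$ and within $\varepsilon$ is otherwise free. The loadings $\zeta\in\mathbb R^{r\times K}$ and $\alpha\in\mathbb R^{r\times P}$ may be dense, so we call $U$ the \emph{broad} confounders.

The target is the triple $\theta=(\beta,\gamma,\xi)$ of $K\times P$ matrices. Here $\beta_{kp}$ is the effect of $X_k$ on $Y_p$, $\gamma_{kp}$ is the effect of $Y_p$ on $X_k$, and $\xi_{kp}$ is the \emph{specific} confounding of the pair. A confounder that acts on a few treatments and a few outcomes contributes a small block to $\xi$, and there may be far more such confounders than observed variables. We call each nonzero entry of $\beta$, $\gamma$ or $\xi$ a \emph{link}. One pair may carry up to three links, and feedback loops of any length are allowed. Miao's linear model is the case $r=1$ and $\gamma=\xi=0$.

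Variables in the same group may also affect each other. Solving the equations of each group separately then gives \eqref{mdl}, with $\beta$ the effect of intervening on all of $X$ and $\gamma$ the effect of intervening on all of $Y$. Links are counted after this reduction.

Write $\tilde X=X-\gamma Y$ and $\tilde Y=Y-\beta^\top X$, with covariance matrices $A$ and $B$. The nuisance parameter is $\omega=(A,\zeta,B,\alpha)$. For given $\theta$ it ranges over an open subset of a Euclidean space, and ``almost every $\omega$'' refers to Lebesgue measure there. It is equivalent to use $\var(\eta)$ and $\var(\varepsilon)$ in place of $A$ and $B$.

For a candidate $\theta'=(\beta',\gamma',\xi')$, define the association that it leaves unexplained,
\begin{equation}\label{resid}
R(\theta';\Sigma)=\cov(X-\gamma'Y,\;Y-\beta'^\top X)-\xi'.
\end{equation}
This is computable from $\Sigma$. At the truth it equals $\zeta^\top\alpha$, which has rank at most $r$.

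\subsection{The causal specificity assumption}

Call a triple of $K\times P$ matrices \emph{$s$-specific} if the three matrices together have at most $sP$ nonzero entries in each row and at most $sK$ in each column.

\begin{assumption}[Causal specificity]\label{a:spc}
The triple $\theta$ is $s$-specific: each treatment has at most $sP$ links, and each outcome has at most $sK$ links.
\end{assumption}

Like Miao's assumption, this concerns breadth only. It says nothing about where the links are, which type they have or how large they are.

A model with feedback also needs a rule saying which equations belong to which variables. An equation for $Y_p$ that involves $X_k$ can be rearranged to look like an equation for $X_k$, an ambiguity familiar in cyclic models (Lacerda et al., 2008). We resolve it as follows.

\begin{assumption}[Well-posed feedback]\label{a:fb}
There are given sets $\mathcal B\ni\beta$ and $\mathcal G\ni\gamma$ such that $I-\gamma'\beta'^\top$ is invertible for all $\beta'\in\mathcal B$ and $\gamma'\in\mathcal G$.
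\end{assumption}

In words, any admissible forward mechanism combined with any admissible reverse mechanism has a unique equilibrium. One example is $\|\beta\|\leq c_1$ and $\|\gamma\|\leq c_2$ in spectral norm, with $c_1c_2<1$. Another is $\mathcal G=\{0\}$ with $\beta$ unrestricted. The sets may depend on $\Sigma$, and a choice free of measurement units is
\[
\mathcal B=\{\beta':\var(\beta'^\top X)\prec\var(Y)\},\qquad
\mathcal G=\{\gamma':\var(\gamma'Y)\prec\var(X)\}.
\]
It says that the contribution of either group to the other varies less than the group it contributes to. It satisfies the invertibility requirement because $x=\beta'\gamma'^\top x\neq0$ would give $\var(x^\top X)<\var(x^\top\gamma'Y)<\var(x^\top X)$.

Let $\Theta$ be the set of $s$-specific triples $\theta'$ with $\beta'\in\mathcal B$ and $\gamma'\in\mathcal G$.

\section{Identification}

\subsection{Identification of causal effects and their directions}

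\begin{theorem}[Identification]\label{thm:id}
Suppose that
\begin{equation}\label{bound}
0<s\leq\frac12-\left\{\frac{3\max(r,1)}{\min(K,P)}\right\}^{1/2}.
\end{equation}
Under Model \eqref{mdl} and Assumption \ref{a:fb}, the following hold for every $\theta$ and almost every $\omega$.
\begin{enumerate}
\item[(a)] If Assumption \ref{a:spc} holds, then $\theta$ is the unique minimizer of $\rank R(\theta';\Sigma)$ over $\theta'\in\Theta$, and the minimum is $r$. Hence $\Sigma$ determines $\beta$, $\gamma$, $\xi$, $r$ and $\zeta^\top\alpha$.
\item[(b)] If Assumption \ref{a:spc} fails, then $\rank R(\theta';\Sigma)>r$ for every $\theta'\in\Theta$.
\end{enumerate}
\end{theorem}

The exceptional null set depends on $\theta$, but no value of $\theta$ is excluded. Effects may be equal, or cancel along different paths. The rival $\theta'$ need not be generic, and it may have more links than the truth. Minimizing the rank is the way to identify $r$: any model can be rewritten with additional broad confounders, but by (a) two non-exceptional models with the same $\Sigma$ have the same $\theta$ and $r$. Part (b) shows that, when $r$ is known, causal specificity can itself be checked from $\Sigma$.

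For example, take $K=3000$ proteins, $P=300$ traits and up to nine broad confounders. Then \eqref{bound} allows $s=0.2$, that is, 600 links per trait and 180,000 links in all, each of unknown location and type. For any fixed $s<1/2$, the number of broad confounders may be proportional to $\min(K,P)$.

To see why the types of link can be told apart, ignore products of $\beta$, $\gamma$ and $\xi+\zeta^\top\alpha$. Then
\begin{equation}\label{first}
\cov(X,Y)\approx A\beta+\gamma B+\xi+\zeta^\top\alpha .
\end{equation}
An effect of $X_k$ on $Y_p$ changes all of column $p$, in proportion to the covariances of $X_k$ with the treatments. A reverse effect changes row $k$ in the same manner. A specific confounder changes one cell. The variables correlated with a cause thus serve as instruments for it, as in the classical use of covariance restrictions (Hausman and Taylor, 1983). The difficulty is that all these instruments are confounded, nearly half may have links of their own, and the exact equations are quadratic in $\theta$.

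The proof does not use \eqref{first}. It encodes the difference between a rival and the truth in one block matrix, and groups the rivals by ranks associated with that matrix. In each group, it shows that the number of conditions a rival imposes on $\omega$ exceeds the dimension of the group. Reaching one half requires an essentially exact bound on the dimension of a set of matrices that are both sparse and of low rank (Lemma \ref{l:dim}).

Theorem \ref{thm:id} can be compared with three lines of work. The first uses majority rules and related restrictions on unknown null effects (Kang et al., 2016; Wang et al., 2017; Miao et al., 2023; Wu et al., 2023; Miao, 2025; Yu et al., 2025; Mei et al., 2026). These methods take the direction of causation as given. The closest is Theorem 4 of Miao (2025). For $r=1$ and $\gamma=\xi=0$, it identifies $\beta$ if each treatment affects fewer than half of the outcomes and any \emph{two} outcomes together have fewer than $K/2$ causes. That theorem holds for all nonzero confounding coefficients and for small $K$ and $P$, so it is not contained in ours. With $\gamma=\xi=0$ the problem is a sparse plus low-rank decomposition of the regression matrix (Chandrasekaran et al., 2011). With reverse effects or specific confounders, the regression matrix no longer has that form.

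The second line studies linear structural equations through their covariance. Half-trek criteria give generic identification with feedback and latent factors when the graph is known (Foygel et al., 2012; Barber et al., 2022). When the graph is unknown, the usual target is an equivalence class (Frot et al., 2019; Am\'endola et al., 2020). Most recently, Asiaee et al.\ (2026) used a dimension comparison to show that the sparsest acyclic representations of a generic bow-free model share its algebraic equivalence class. Such a class need not distinguish causation, reverse causation and confounding. Theorem \ref{thm:id} uses the division into two groups to single out one set of links, and it allows cycles, several links on a pair and broad confounders together.

The third line orients edges by non-Gaussianity or equal error variances (Shimizu et al., 2006; Peters and B\"uhlmann, 2014), neither of which is assumed here. The idea that dependence within two groups is informative about direction appears in Janzing et al.\ (2010) and Wahl et al.\ (2023), who infer a single direction between the groups. We are not aware of an earlier result that identifies each link in Model \eqref{mdl} from a bound on breadth.

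\subsection{Sharpness}

The constant one half cannot be raised, and neither the null set nor the restriction on feedback can be dropped.

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider Model \eqref{mdl} with Gaussian variables.
\begin{enumerate}
\item[(a)] Let $r\geq1$. Split the treatments into equal halves $\mathcal K_1,\mathcal K_2$ and the outcomes into equal halves $\mathcal P_1,\mathcal P_2$. Suppose it is known that $\gamma=\xi=0$ and that $\beta$ vanishes on $\mathcal K_1\times\mathcal P_1$ and $\mathcal K_2\times\mathcal P_2$, so that $\theta$ is $\frac12$-specific. For every such $\beta$ and almost every $\omega$, a continuum of values of $\beta$, accumulating at the truth, gives the same observed distribution with the same $r$.
\item[(b)] Suppose that the entries of $(\eta,\varepsilon)$ are uncorrelated and $\beta_{11}$ is the only link. The same distribution arises, with the same $r$, from a model whose only link is $\gamma_{11}$ and from one whose only link is $\xi_{11}$.
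\item[(c)] Let $K=P$, $\xi=0$, $\beta=c_1I$ and $\gamma=c_2I$, with $c_1c_2\notin\{0,1\}$. For every $\omega$, the same distribution arises, with the same $r$, from $(c_2^{-1}I,c_1^{-1}I,0)$.
\end{enumerate}
\end{theorem}

The obstruction in (a) is the disconnected pattern familiar from matrix completion (Kir\'aly et al., 2015). Together with Theorem \ref{thm:id}, it shows that the critical breadth tends to $1/2$ whenever $r\geq1$ and $r/\min(K,P)\to0$. Part (b) shows that factor models with independent errors, which are often assumed in order to remove confounding, are a case in which the type of a link can be lost.

\section{Estimation}

Let $\hat\Sigma$ be the second-moment matrix of $n$ independent copies of $(X,Y)$. In this section $\Theta$ consists of the $s$-specific triples with $\|\beta'\|\leq c_1$, $\|\gamma'\|\leq c_2$ and $\|\xi'\|\leq c_3$, where $c_1c_2<1$. Let $D_j(\theta';\hat\Sigma)$ be the sum of the squared singular values of $R(\theta';\hat\Sigma)$ after the $j$ largest are removed. The estimator has three steps.
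\begin{itemize}
\item Broad confounders: let $\hat r$ be the smallest $j$ such that $\min_{\Theta}D_j(\theta';\hat\Sigma)\leq\log(n)/n$.
\item Links: among the $\theta'\in\Theta$ with $D_{\hat r}(\theta';\hat\Sigma)\leq\log(n)/n$, take one with the fewest links, and let $\hat{\mathcal S}$ be its support.
\item Refitting: let $\hat\theta$ minimize $D_{\hat r}(\theta';\hat\Sigma)$ over the members of $\Theta$ supported on $\hat{\mathcal S}$.
\end{itemize}

Let $\mathcal S$ be the support of $\theta$, and let $Q_\zeta$ and $Q_\alpha$ be the orthogonal projections onto the kernels of $\zeta$ and $\alpha$. Put
\[
M=\cov(\tilde X,X),\qquad N=\cov(Y,\tilde Y),\qquad
\mathcal J(b,g,h)=Q_\zeta(Mb+gN+h)Q_\alpha .
\]
Write $\mathcal J_{\mathcal S}^{+}$ for the Moore--Penrose inverse of $\mathcal J$ restricted to triples supported on $\mathcal S$.

\begin{theorem}[Estimation]\label{thm:est}
Suppose that Model \eqref{mdl}, Assumption \ref{a:spc} and \eqref{bound} hold, that $\theta$ satisfies the three norm bounds strictly, and that fourth moments are finite. For almost every $\omega$, as $n\to\infty$ with $K$ and $P$ fixed, $\Pr(\hat r=r,\ \hat{\mathcal S}=\mathcal S)\to1$ and
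\[
n^{1/2}(\hat\theta-\theta)=\mathcal J_{\mathcal S}^{+}\Big\{n^{-1/2}\sum_{i=1}^nQ_\zeta(\tilde X^{(i)}\tilde Y^{(i)\top}-\xi)Q_\alpha\Big\}+o_p(1).
\]
In particular, $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero.
\end{theorem}

Rejecting $\beta_{kp}=0$ when $\hat\beta_{kp}\neq0$ therefore gives a test whose type I error tends to zero, even if $Y_p$ affects $X_k$ or the pair has its own confounder. Its power tends to one for every fixed nonzero effect. The power guarantee for Miao's specificity test, obtained under a weaker bound on breadth, covers sufficiently large effects.

\section{Extension: measurement error and selection bias}

Measurement error acts as specific confounding, and selection acts as broad confounding. Because Theorem \ref{thm:id} allows both kinds, it handles the two biases without further ideas.

Suppose that we record $X^*=X+e_X$ and $Y^*=Y+e_Y$. The entries of $(e_X,e_Y)$ are uncorrelated with each other and with $(U,\eta,\varepsilon)$, and their unknown variances form diagonal matrices $D_X$ and $D_Y$. Define
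\[
\theta^*=(\beta,\ \gamma,\ \xi-D_X\beta-\gamma D_Y).
\]
Each causal link adds at most one link to the third matrix, so $\theta^*$ is $s$-specific whenever $\theta$ is $(s/2)$-specific.

\begin{corollary}\label{cor}
Suppose that $\theta^*$ is $s$-specific and Assumption \ref{a:fb} holds.
\begin{enumerate}
\item[(a)] Under \eqref{bound}, the covariance of $(X^*,Y^*)$ identifies $\beta$ and $\gamma$ for almost every $\omega$.
\item[(b)] Suppose also that all variables are jointly Gaussian with an unobserved vector $Z\sim N(0,I_q)$, and that a unit enters the sample with a probability that is an arbitrary function of $Z$, not almost surely zero. Let \eqref{bound} hold with $r+q$ in place of $r$. Then the covariance of $(X^*,Y^*)$ among the selected units identifies $\beta$ and $\gamma$, for almost every value of $\omega$ and $\cov\{(X^*,Y^*),Z\}$.
\end{enumerate}
In both cases $\theta^*$ is the unique minimizer of the rank in Theorem \ref{thm:id}(a).
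\end{corollary}

The indices $Z$ may involve the treatments, the outcomes and the confounders. The analyst carries out the same calculation whichever biases are present, and needs no replicate measurements or data on unselected units.

\section{Discussion}

\subsection{Reflections on Hill's criteria}

Hill listed temporality separately from specificity, and it is the viewpoint that even his critics accept (Rothman and Greenland, 2005). Theorem \ref{thm:id} shows that, in a linear system with many correlated treatments and outcomes, specificity can supply the direction when the time order has not been observed.

The result also sharpens Miao's distinction between specific causation and specific association. Suppose that $\cov(X,Y)$ is itself sparse, which is specificity in Hill's literal sense. Apply Theorem \ref{thm:id} with $r=0$ and $\theta=(0,0,\cov(X,Y))$. For almost all within-group covariances, the only explanation in $\Theta$ that needs no broad confounder has no causal effects at all. When exposures are correlated, a real effect spreads to the correlates of its cause, and an isolated marginal association points to a specific confounder.

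\subsection{Limitations and extensions}

The analysis is linear, and the null links are exactly zero. Condition \eqref{bound} is empty unless $\min(K,P)>12\max(r,1)$, and we do not claim that its margin has the optimal order. Identification becomes weak near the exceptional set, for instance when the within-group dependence is close to a factor model, and Theorem \ref{thm:est} is not uniform there. The estimator involves a combinatorial search. Efficient computation, inference that is robust to weak identification, and nonlinear versions of Theorem \ref{thm:id} remain open.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Dimension counting}

All sets and maps in Sections S1--S4 are semialgebraic, and the empty set has dimension $-\infty$. We use the following standard facts (van den Dries, 1998, Chapters 3 and 4).
\begin{enumerate}
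\item[(D1)] The dimension of a finite union is the largest of the dimensions. If all fibres of a map from $W$ onto $W'$ have dimension at most $e$, then $\dim W\leq\dim W'+e$; if all have dimension at least $e$, then $\dim W\geq\dim W'+e$. The points whose fibre has a given dimension form a semialgebraic set. A subset of $\mathbb R^n$ of dimension less than $n$ is null.
\item[(D2)] A set of dimension $w$ has a projection onto some $w$ coordinates with nonempty interior.
\end{enumerate}
Applying (D1) to the two projections of an incidence set gives the counting principle.
\begin{enumerate}
\item[(D3)] If $\{W_z:z\in\mathcal Z\}$ is a semialgebraic family of subsets of $\mathbb R^n$, each of codimension at least $c$, then for almost every $w$ the set $\{z:w\in W_z\}$ has dimension at most $\dim\mathcal Z-c$. It is empty if this number is negative.
\end{enumerate}
We also need an elementary fact, seen by extending the vectors to a basis.
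\begin{enumerate}
\item[(D4)] For linearly independent $w_1,\ldots,w_i\in\mathbb R^K$, the map $A\mapsto(Aw_1,\ldots,Aw_i)$ on symmetric matrices has an image of codimension $i(i-1)/2\leq i^2/2$ in $\mathbb R^{K\times i}$.
\end{enumerate}

\section{Reduction to a block matrix}

Fix $\theta$ with $I-\gamma\beta^\top$ invertible, and write $C=\xi+\zeta^\top\alpha$. The blocks $A$, $B$ and $C$ define a symmetric bilinear form on the span of $(\tilde X,\tilde Y)$, and hence define $\Sigma$. We never use positive definiteness, so we let $\omega$ range over the whole Euclidean space and write $\cov$ for this form.

\begin{proposition}\label{p:main}
Under \eqref{bound}, for almost every $\omega$, the matrices $\zeta$ and $\alpha$ have rank $r$ and the following hold.
\begin{enumerate}
\item[(i)] If $\theta'$ is $s$-specific, $I-\gamma\beta'^\top$ and $I-\gamma'\beta^\top$ are invertible, and $\rank R(\theta';\Sigma)\leq r$, then $\theta'=\theta$.
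\item[(ii)] If $(b,g,h)$ is $s$-specific and $\mathcal J(b,g,h)=0$, then $(b,g,h)=0$.
\end{enumerate}
\end{proposition}

The proposition does not assume that $\theta$ is $s$-specific. Since $R(\theta;\Sigma)=\zeta^\top\alpha$ has rank $r$, part (i) gives both parts of Theorem \ref{thm:id}. We prove (i) and (ii) together.

Exchanging $X$ and $Y$ replaces $\theta$ by $(\gamma^\top,\beta^\top,\xi^\top)$, so we may assume $K\leq P$. We discard the null set on which $\zeta$ or $\alpha$ has rank below $r$. Put $\kappa=1/2-s$ and $r_+=\max(r,1)$. By \eqref{bound} and $\kappa<1/2$,
\begin{equation}\label{num}
\kappa^2K\geq3r_+,\qquad \kappa K\geq6r_+ .
\end{equation}
Define
\[
f(x)=Kx-x^2/2,\qquad F(x)=f(x)-rx,\qquad G(x)=Px-x^2/2 .
\]
These increase on $[0,K]$, $[0,K-r]$ and $[0,P]$, respectively.

In case (i), let $(b,g,h)=\theta'-\theta$. In both cases form the $2K\times2P$ matrix
\[
H=\begin{pmatrix}h&g\\ b&0\end{pmatrix}.
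\]
Call $H\neq0$ a \emph{rival} at $\omega$ if it satisfies the hypotheses of the case under consideration. We must show that almost every $\omega$ has no rival.

There are finitely many $s$-specific supports, so we fix one. Then $H$ ranges over an affine space $\mathcal A$ in which some entries are free and the others are fixed. Let $\mathcal C_c$ be the set of free positions in column $c$, and $\mathcal R_a$ the set in row $a$. Specificity gives
\begin{equation}\label{deg}
|\mathcal C_p|+|\mathcal C_{P+p}|\leq sK\quad(p\leq P),\qquad
|\mathcal R_k|+|\mathcal R_{K+k}|\leq sP\quad(k\leq K).
\end{equation}

Let $J=(I-\beta\gamma^\top)^{-1}$ and $J_1=(I-\beta^\top\gamma)^{-1}$. Since $X=J^\top(\tilde X+\gamma\tilde Y)$ and $Y=J_1(\tilde Y+\beta^\top\tilde X)$,
\begin{equation}\label{MN}
\begin{gathered}
M=(A+C\gamma^\top)J,\qquad N=J_1(B+\beta^\top C),\\
\Sigma_{YX}=J_1(C^\top+B\gamma^\top+\beta^\top A+\beta^\top C\gamma^\top)J .
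\end{gathered}
\end{equation}
In case (i), expanding $\cov(\tilde X-gY,\tilde Y-b^\top X)$ gives
\begin{equation}\label{riccati}
R(\theta';\Sigma)=\zeta^\top\alpha-h-Mb-gN',\qquad N'=N-\Sigma_{YX}b .
\end{equation}
In case (ii), there are $\dot\zeta\in\mathbb R^{r\times K}$ and $\dot\alpha\in\mathbb R^{r\times P}$ with
\begin{equation}\label{tangent}
h+Mb+gN=\zeta^\top\dot\alpha+\dot\zeta^\top\alpha .
\end{equation}

Define linear maps
\[
\begin{aligned}
\pi&:\mathbb R^{2K}\to\mathbb R^K/\col(\zeta^\top),& \pi(x,y)&=x+My,\\
\pi'&:\mathbb R^{2P}\to\mathbb R^P/\col(\alpha^\top),& \pi'(x,y)&=x+N^\top y .
\end{aligned}
\]
In these quotients $M$ may be replaced by $(A+\xi\gamma^\top)J$, and $N^\top$ by $(B+\xi^\top\beta)J_1^\top$. Thus $\pi$ depends only on $(A,\zeta)$, and $\pi'$ depends in the same way only on $(B,\alpha)$. Put
\[
T=\rank H,\quad t=\dim\pi(\col H),\quad t'=\dim\pi'(\row H),\quad t_b=\rank b,\quad t_g=\rank g .
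\]

\begin{lemma}\label{l:rank}
A rival satisfies $t+t'\leq T$, $\ t\leq t_g+r$ and $\ T\leq t_b+t_g+2r$.
\end{lemma}

\begin{proof}
Factor $H=H_1H_2$ with inner dimension $T$. In case (i), \eqref{riccati} reads
\[
R(\theta';\Sigma)=\big[\,\zeta^\top,\ -(I,M)H_1\,\big]
\begin{bmatrix}\alpha\\ H_2\binom{I}{N'}\end{bmatrix},
\]
with inner dimension $r+T$. The left factor has rank $r+t$. The matrices $H\binom{I}{N'}=\binom{h+gN'}{b}$ and $H\binom{I}{N}=\binom{h+gN}{b}$ have the same row space, so the right factor has rank $r+t'$. Sylvester's inequality gives $r\geq(r+t)+(r+t')-(r+T)$, which is the first claim. In case (ii), the matrices $Q_\zeta(I,M)H_1$ and $H_2\binom{I}{N}Q_\alpha$ have ranks $t$ and $t'$ and product zero, with the same conclusion.

By \eqref{riccati} or \eqref{tangent}, $\col(h+Mb)\subseteq\col(g)+\col(\zeta^\top)+W$ for a space $W$ of dimension at most $r$. This gives $t\leq t_g+r$. A vector in $\col H$ with zero lower half has upper half $(h+Mb)x+gy$ with $bx=0$. Such vectors therefore span at most $t_g+2r$ dimensions. The lower halves of the vectors in $\col H$ span $t_b$ dimensions, which proves the last claim.
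\end{proof}

\begin{lemma}\label{l:cond}
Fix $H$, $\zeta$ and $\alpha$, and let $T_0=\min(t_b+t_g,K)$.
\begin{enumerate}
\item[(a)] For each $A$, the set of $B$ at which $H$ is a rival has codimension at least $G(t_g)-r(K+P)$.
\item[(b)] The set of $(A,B)$ at which $H$ is a rival has codimension at least $f(T_0)+(P-K)t_g-r(K+P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), \eqref{MN} shows that $-R(\theta';\Sigma)$ is affine in $(A,B)$ with linear part
\[
\Phi(A,B)=(I-gJ_1\beta^\top)AJb+gJ_1BS,\qquad S=I-\gamma^\top Jb=J_1^\top(I-\gamma^\top\beta').
\]
If $H$ is a rival anywhere, then $I-\gamma\beta'^\top$ is invertible, and hence so is $S$. In case (ii), the left side of \eqref{tangent} is affine with linear part $\Phi(A,B)=AJb+gJ_1B$. The matrices of rank at most $r$, and the right sides of \eqref{tangent}, form sets of dimension at most $r(K+P)$. So in both cases $\Phi(A,B)$ must lie in a fixed set of dimension at most $r(K+P)$, and it suffices to bound the rank of $\Phi$ from below.

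By (D4), the map $B\mapsto\Phi(0,B)$ has rank at least $G(t_g)$, which proves (a). Its values have all their columns in $\col(g)$. Modulo $\col(g)$, we have $\Phi(A,0)=AJb$. Apply (D4) to $i=T_0-t_g\leq t_b$ independent columns of $Jb$. The map $A\mapsto AJb$ modulo $\col(g)$ then has rank at least $i(K-t_g)-i^2/2=f(T_0)-f(t_g)$. Adding the two ranks gives $\rank\Phi\geq f(T_0)+(P-K)t_g$.
\end{proof}

\section{Three dimension bounds}

The first bound counts the conditions needed for $\pi$ to collapse a given subspace.

\begin{lemma}\label{l:collapse}
Let $z_1,\ldots,z_d\in\mathbb R^{2K}$ be linearly independent, and let $u$ be an integer with $0\leq u\leq d$. The set of $(A,\zeta)$ for which $\pi z_1,\ldots,\pi z_d$ span at most $u$ dimensions has codimension at least $F(d)-F(u)$.
\end{lemma}

\begin{proof}
After a change of basis, $z_l=(x_l,y_l)$, where $y_1,\ldots,y_{d_1}$ are independent and $y_l=0$ for $l>d_1$. The span $V_0$ of the $x_l$ with $l>d_1$ has dimension $d-d_1$. Under the stated condition, the map
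\[
\mathbb R^r\times\mathbb R^{d_1}\to\mathbb R^K/V_0,\qquad
(c,a)\mapsto\zeta^\top c+\sum_{l\leq d_1}a_l\{x_l+(A+\xi\gamma^\top)Jy_l\},
\]
has rank at most $r+u-(d-d_1)$. It therefore vanishes on a subspace of dimension $i=d-u$. Such subspaces form a Grassmannian of dimension $i(r+d_1-i)$.

Fix one of them. Choose a basis $(c^j,a^j)$, $j\leq i$, in which the nonzero $c^j$ are independent, and put $w^j=J\sum_la^j_ly_l$. The $w^j$ with $c^j=0$ are then independent. The vectors $\zeta^\top c^j$ with $c^j\neq0$ can be prescribed freely. So, by (D4), the image of $(A,\zeta)\mapsto(\zeta^\top c^j+Aw^j)_{j\leq i}$ has codimension at most $i^2/2$. Vanishing modulo $V_0$ thus defines an affine set, possibly empty, of codimension at least $i(K-d+d_1)-i^2/2$. Subtracting the dimension of the Grassmannian leaves $i(K-r-u)-i^2/2=F(d)-F(u)$.
\end{proof}

The $K\times P$ matrices of rank $T$ have dimension $T(K+P-T)$. The second bound says that specificity reduces this number by the factor $s$, including its quadratic term. The proof transfers to dimensions the entropy method of Kahn (2001), which rests on Shearer's inequality (Chung et al., 1986).

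\begin{lemma}\label{l:dim}
For an integer $T\geq0$, let $T^*=\min(T,K)$ and $\mathcal Z=\{H\in\mathcal A:\rank H\leq T\}$. Then
\[
\dim\mathcal Z\leq sT^*(K+P-T^*)+K/16 .
\]
\end{lemma}

\begin{proof}
If $T\geq K$, use $\dim\mathcal A\leq sKP$. If $sK<1$, then $\mathcal A$ is a point. So assume that $T<K$, $sK\geq1$ and $\mathcal Z\neq\emptyset$. For an integer $\ell\geq0$, the set
\[
\{(H,x):H\in\mathcal Z,\ x\in\mathbb R^{2P\times\ell},\ Hx=0\}
\]
has dimension at least $\dim\mathcal Z+\ell(2P-T)$. Let $n_a=|\mathcal R_a|$, and let $\rho_a$ be the rank of the block of $x$ formed by the rows in $\mathcal R_a$. Partition the set according to $(\rho_1,\ldots,\rho_{2K})$, take a part of full dimension, and let $W$ be its projection on $x$. Given $x$, the $n_a$ free entries in row $a$ of $H$ obey $\rho_a$ independent affine equations. Hence
\begin{equation}\label{fibre}
\dim\mathcal Z+\ell(2P-T)\leq\dim W+\sum_a(n_a-\rho_a).
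\end{equation}

By (D2), mark $\dim W$ entries of $x$ on which the projection of $W$ has nonempty interior. The $n_a\times\ell$ matrices of rank $\rho_a$ have codimension $(n_a-\rho_a)(\ell-\rho_a)$. So block $a$ has at least this many unmarked entries. By \eqref{deg}, each entry of $x$ lies in at most $sK$ blocks. Therefore
\[
2P\ell-\dim W\geq\frac1{sK}\sum_a(n_a-\rho_a)(\ell-\rho_a).
\]
Combining this with \eqref{fibre},
\[
\dim\mathcal Z\leq\ell T+\frac1{sK}\sum_a(n_a-\rho_a)(sK-\ell+\rho_a).
\]

Consider the terms $a=k$ and $a=K+k$ together, and let $\rho$ be the larger of their two ranks. If $sK-\ell+\rho\leq0$, their sum is at most zero. Otherwise, by \eqref{deg}, it is at most $(sP-\rho)(sK-\ell+\rho)$. In either case it is at most $\{s(K+P)-\ell\}^2/4$. Thus
\[
\dim\mathcal Z\leq\ell T+\{s(K+P)-\ell\}^2/(4s).
\]
Choose $\ell=s(K+P-2T)+\vartheta$ with $|\vartheta|\leq1/2$. The right side becomes $sT(K+P-T)+\vartheta^2/(4s)$, and $\vartheta^2/(4s)\leq K/16$.
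\end{proof}

The third bound is needed when $P$ exceeds $K$. It says that if many columns have much freedom, then one can find independent vectors described by few parameters. A \emph{flat} is an affine space obtained by fixing some coordinates at $0$ or $1$. Each Euclidean space has finitely many flats.

\begin{lemma}\label{l:greedy}
For $c\leq2P$, let $E_c\subseteq\mathbb R^{2K}$ be a subspace of vectors supported on $\mathcal C_c$, and let $\bar e=P^{-1}\sum_c\dim E_c$. For each integer $0\leq d\leq\bar e/s$, there is a linearly independent $d$-tuple of vectors from $\bigcup_cE_c$ that lies in a flat of $(\mathbb R^{2K})^d$ of dimension at most $sd(K-d)$.
\end{lemma}

\begin{proof}
Assume $d\geq1$. Let $e_p=\dim E_p+\dim E_{P+p}$, and order the outcomes so that $e_1\geq\cdots\geq e_P$. Give each $E_c$ its reduced echelon basis. For $c\in\{p,P+p\}$, each basis vector lies in a flat of dimension $|\mathcal C_c|-\dim E_c$, which is at most $sK-e_p$ by \eqref{deg}. Call $e_p$ the weight of that vector. Go through these bases in the order $p=1,\ldots,P$, keeping each vector that is independent of those already kept. It suffices to show that at least $d$ vectors are kept and that the first $d$ have total weight at least $sd^2$.

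Let $d_p$ be the number kept after stage $p$. Their span projects injectively on some set $\mathcal I$ of $d_p$ coordinates. Every $E_c$ visited so far lies in this span, so $\dim E_c\leq|\mathcal I\cap\mathcal C_c|$. By \eqref{deg}, each coordinate lies in at most $sP$ of the sets $\mathcal C_c$. Hence
\[
d_p\geq\sigma_p:=\frac1{sP}\sum_{j\leq p}e_j,\qquad\text{and in particular}\qquad d_P\geq\sigma_P=\bar e/s\geq d .
\]

Define $w(x)=e_p$ for $\sigma_{p-1}<x\leq\sigma_p$, with $\sigma_0=0$. For such $x$ we have $\lceil x\rceil\leq d_p$, so the $\lceil x\rceil$th vector kept has weight at least $w(x)$. The function $w$ is nonincreasing, and its mean over $(0,\sigma_P]$ is $\sum_pe_p^2/\sum_pe_p\geq\bar e$. The first $d$ weights therefore sum to at least $\int_0^dw(x)\,dx\geq d\bar e\geq sd^2$.
\end{proof}

\section{Proof of Proposition \ref{p:main}}

We exclude rivals in three ranges of $t$. Each step discards finitely many null sets.

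\medskip\noindent\emph{Step 1: $t\leq\kappa K$.}
Let $1\leq d\leq2\kappa K$. Any $d$ given columns of $H\in\mathcal A$ range over a set of dimension at most $sKd$. By \eqref{num},
\[
F(d)-F(\lfloor d/2\rfloor)\geq\frac d2\Big(K-r-\frac{3d}4\Big)\geq\frac d2\Big(K-r-\frac{3\kappa K}2\Big)>sKd .
\]
By Lemma \ref{l:collapse} and (D3), for almost every $(A,\zeta)$, the images under $\pi$ of any $d$ independent columns of any $H\in\mathcal A$ span more than $d/2$ dimensions.

For $H\neq0$, it follows that $t\leq\kappa K$ implies $T<2t$; otherwise we could take $d=\max(2t,1)$. The same argument for rows shows that, for almost every $(B,\alpha)$, $t'\leq\kappa P$ implies $T<2t'$.

Now let a rival have $t\leq\kappa K$. Then $T<2t$, and Lemma \ref{l:rank} gives $t'\leq T-t<t\leq\kappa P$. So $T<2t'$ as well. Hence $T<t+t'$, contradicting Lemma \ref{l:rank}.

\medskip\noindent\emph{Step 2: $\kappa K<t\leq K/2$.}
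By Lemma \ref{l:collapse} and (D3), almost every $(A,\zeta)$ has the following property for all $u\leq d\leq K$. In any flat of dimension at most $sd(K-d)$, the independent $d$-tuples whose images under $\pi$ span at most $u$ dimensions form a set of dimension at most
\begin{equation}\label{tuples}
sd(K-d)-F(d)+F(u).
\end{equation}
Fix such $(A,\zeta)$, and let $\mathcal Z_t=\{H\in\mathcal A:\dim\pi(\col H)=t\}$. We claim that
\begin{equation}\label{Zt}
\dim\mathcal Z_t\leq2sG(t)+(r+s)K .
\end{equation}

For $H\in\mathcal Z_t$, let $V=\pi(\col H)$. Let $E_c$ be the space of vectors supported on $\mathcal C_c$ that $\pi$ maps into $V$, and define $\bar e$ as in Lemma \ref{l:greedy}. Two matrices with the same $V$ differ in column $c$ by an element of $E_c$. So the matrices with a given $V$ form a set of dimension at most $P\bar e$.

First, $\bar e<2st$. Otherwise Lemma \ref{l:greedy} would supply a tuple counted in \eqref{tuples} with $d=2t$ and $u=t$. But for these values \eqref{tuples} equals
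\[
2st(K-2t)-t(K-r-3t/2)\leq t(r-t/2)<0,
\]
because $t>\kappa K\geq6r_+$.

Next take $d=\lfloor\bar e/s\rfloor<2t\leq K$ and a tuple from Lemma \ref{l:greedy}. Let $u\leq\min(d,t)$ be the dimension spanned by its images. These images, together with those of some $t-u$ columns of $H$, span $V$. There are finitely many choices of $\bar e$, $u$, the flat and the column indices. For each choice we count first the tuple, then the $t-u$ columns, and then $H$ given $V$. By (D1), the corresponding part of $\mathcal Z_t$ has dimension at most
\[
\{sd(K-d)-F(d)+F(u)\}+sK(t-u)+P\bar e .
\]
Since $P\bar e=K\bar e+(P-K)\bar e\leq sK(d+1)+2s(P-K)t$, this is at most
\[
-2\kappa f(d)+f(u)+r(d-u)+sK(t-u)+sK+2s(P-K)t .
\]
As $u\leq d\leq K$, we have $-2\kappa f(d)+f(u)\leq2sf(u)$ and $r(d-u)\leq rK$. As $u\leq t\leq K/2$, we have $sK(t-u)\leq2s\{f(t)-f(u)\}$. Since $f(t)+(P-K)t=G(t)$, this proves \eqref{Zt}.

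Now fix $\alpha$ too. By Lemma \ref{l:rank}, only members of $\mathcal Z_t$ with $t_g\geq t-r$ can be rivals, and for these $G(t_g)\geq G(t)-rP$. By Lemma \ref{l:cond}(a), each is a rival only on a set of $B$ of codimension at least $G(t)-r(K+2P)$. This exceeds the bound \eqref{Zt} by
\[
2\kappa G(t)-2r(K+P)-sK>\tfrac32\kappa^2KP-\tfrac92r_+P\geq0,
\]
where we used $G(t)\geq3Pt/4$, $t>\kappa K$ and \eqref{num}. By (D3), almost every $B$ has no rival in $\mathcal Z_t$. The set of $\omega$ having such a rival is semialgebraic, so it is null by Fubini's theorem.

\medskip\noindent\emph{Step 3: $t>K/2$.}
By Lemma \ref{l:rank} and $T\geq t$, a rival in this range satisfies
\[
T>K/2,\qquad t_g>K/2-r,\qquad t_b+t_g\geq T-2r .
\]
These conditions involve $H$ alone. Fix $T$, put $T^*=\min(T,K)$, and consider the $H\in\mathcal A$ of rank $T$ that satisfy them. For such $H$ we have $T_0\geq T^*-2r$, so $f(T_0)\geq f(T^*)-2rK$. Also $t_g\geq T^*/2-r$. For any $\zeta$ and $\alpha$, Lemma \ref{l:cond}(b) therefore gives codimension at least
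\[
\tfrac12T^*(K+P-T^*)-2r(K+P).
\]
Since $K/2<T^*\leq K\leq P$,
\[
T^*(K+P-T^*)\geq\tfrac12K(P+K/2)\geq\tfrac38K(K+P).
\]
Hence the codimension exceeds the bound of Lemma \ref{l:dim} by at least
\[
\big(\tfrac38\kappa K-2r\big)(K+P)-K/16\geq\tfrac14(K+P)-K/16>0,
\]
by \eqref{num}. By (D3) and Fubini's theorem, almost every $\omega$ has no rival in this range. This completes the proof of Proposition \ref{p:main}, and of Theorem \ref{thm:id}. \qed

\section{Proof of Theorem \ref{thm:sharp}}

(a) Here $\var(X)=A$, and the regression matrix of $Y$ on $X$ is $\Gamma=\beta+\delta\alpha$ with $\delta=A^{-1}\zeta^\top$. Obtain $\delta_\lambda$ by multiplying the rows of $\delta$ in $\mathcal K_1$ by $\lambda$. Obtain $\alpha_\lambda$ by dividing the columns of $\alpha$ in $\mathcal P_1$ by $\lambda$. Then $\beta_\lambda=\Gamma-\delta_\lambda\alpha_\lambda$ vanishes on the two prescribed blocks. On $\mathcal K_1\times\mathcal P_2$ it equals $\beta+(1-\lambda)\delta\alpha$, and this block of $\delta\alpha$ is nonzero for almost every $\omega$.

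Put $\zeta_\lambda^\top=A\delta_\lambda$. Take Gaussian errors, independent of each other and of $U$, with covariances
\[
A-\zeta_\lambda^\top\zeta_\lambda\qquad\text{and}\qquad\var(Y-\beta_\lambda^\top X)-\alpha_\lambda^\top\alpha_\lambda .
\]
These are positive definite at $\lambda=1$, and hence for $\lambda$ near $1$. The resulting model reproduces $\var(X)$, $\Gamma$ and $\var(Y-\beta_\lambda^\top X)$, and therefore $\Sigma$.

(b) Substituting for $X_1$ writes $Y_1$ as a linear function of $U$ plus $\varepsilon_1'=\varepsilon_1+\beta_{11}\eta_1$. This is Model \eqref{mdl} with the single link $\xi_{11}=\beta_{11}\var(\eta_1)$. Next put $\gamma_{11}=\cov(\eta_1,\varepsilon_1')/\var(\varepsilon_1')$ and $\eta_1'=\eta_1-\gamma_{11}\varepsilon_1'$. Then $X_1$ equals $\gamma_{11}Y_1+\eta_1'$ plus a linear function of $U$, and all errors are again uncorrelated.

(c) We have $X-c_1^{-1}Y=-\tilde Y/c_1$ and $Y-c_2^{-1}X=-\tilde X/c_2$. These are the equations of Model \eqref{mdl} for the stated triple. \qed

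\section{Proof of Theorem \ref{thm:est}}

Take $\omega$ as in Proposition \ref{p:main}. Assumption \ref{a:fb} holds because $c_1c_2<1$. The set $\Theta$ is compact, and $D_j$ is the squared Frobenius distance from $R$ to the matrices of rank at most $j$. So $D_j(\cdot\,;\hat\Sigma)\to D_j(\cdot\,;\Sigma)$ uniformly on $\Theta$ in probability.

By Theorem \ref{thm:id}, $\min_\Theta D_j(\cdot\,;\Sigma)>0$ for $j<r$. On the other hand,
\[
D_r(\theta;\hat\Sigma)\leq\|R(\theta;\hat\Sigma)-\zeta^\top\alpha\|_F^2=O_p(1/n).
\]
Hence, with probability tending to one, $\hat r=r$ and $\theta$ is eligible in the second step.

The point $\theta$ is the only zero of $D_r(\cdot\,;\Sigma)$ in $\Theta$. So the largest distance from an eligible triple to $\theta$ tends to zero in probability. With probability tending to one, every eligible support then contains $\mathcal S$, and the smallest is $\mathcal S$. Since $\hat\theta$ is eligible, it is consistent.

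Near the rank-$r$ matrix $L=\zeta^\top\alpha$, the matrices of rank at most $r$ form a smooth manifold, whose normal projection at $L$ is $E\mapsto Q_\zeta EQ_\alpha$. The squared distance from $L+E$ to this manifold is smooth in $E$ and equals $\|Q_\zeta EQ_\alpha\|_F^2+O(\|E\|^3)$. By \eqref{riccati}, for $\Delta$ supported on $\mathcal S$,
\[
D_r(\theta+\Delta;\hat\Sigma)=\|Q_\zeta R(\theta;\hat\Sigma)Q_\alpha-\mathcal J\Delta\|_F^2+O\{(\|\Delta\|+\|\hat\Sigma-\Sigma\|)^3\}.
\]
By Proposition \ref{p:main}(ii), the Hessian in $\Delta$ is positive definite at $\Delta=0$ and $\hat\Sigma=\Sigma$. The norm bounds are inactive near $\theta$, so $\hat\theta$ solves the first-order conditions with probability tending to one. The implicit function theorem gives
\[
\hat\theta-\theta=\mathcal J_{\mathcal S}^{+}\{Q_\zeta R(\theta;\hat\Sigma)Q_\alpha\}+O_p(1/n).
\]
This is the stated expansion. Its summands have mean $Q_\zeta LQ_\alpha=0$ and finite variance, so the central limit theorem applies. \qed

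\section{Proof of Corollary \ref{cor}}

(a) The residuals of the recorded variables are
\[
\tilde X^*=X^*-\gamma Y^*=\tilde X+e_X-\gamma e_Y,\qquad
\tilde Y^*=Y^*-\beta^\top X^*=\tilde Y+e_Y-\beta^\top e_X .
\]
Their cross-covariance is $\zeta^\top\alpha+\xi-D_X\beta-\gamma D_Y$. Their covariances $A^*$ and $B^*$ differ from $A$ and $B$ by matrices that do not depend on $\omega$. So the recorded covariance has parameters $\theta^*$ and a translate of $\omega$, and Proposition \ref{p:main} applies.

(b) Let $\Psi_X=\cov(\tilde X^*,Z)$ and $\Psi_Y=\cov(\tilde Y^*,Z)$, and stack them as $\Psi$. This is a fixed invertible linear transformation of $\cov\{(X^*,Y^*),Z\}$. By normality, $(\tilde X^*,\tilde Y^*)$ equals $\Psi Z$ plus a vector independent of $Z$ and of selection. Selection therefore adds $\Psi\Lambda\Psi^\top$ to its covariance, where $\Lambda=\var(Z\mid\text{selected})-I$. This is the classical selection formula of Pearson and Lawley (Lawley, 1943).

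Rotate $Z$ so that $\Lambda$ is diagonal, and keep only the $q'\leq q$ coordinates with nonzero diagonal entries. The selected covariance then has parameters $\theta^*$ and
\[
A^*+\Psi_X\Lambda\Psi_X^\top,\qquad\begin{pmatrix}\zeta\\ \Psi_X^\top\end{pmatrix},\qquad
B^*+\Psi_Y\Lambda\Psi_Y^\top,\qquad\begin{pmatrix}\alpha\\ \Lambda\Psi_Y^\top\end{pmatrix},
\]
with $r+q'$ in place of $r$. The map from $(\omega,\Psi)$ to these four matrices is a diffeomorphism, so the preimage of a null set is null. Proposition \ref{p:main} applies again. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Am\'endola, C., Dettling, P., Drton, M., Onori, F. and Wu, J. (2020). Structure learning for cyclic linear causal models. arXiv:2006.05978.

Asiaee, A., Pal, S., O'Quinn, J. and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

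Barber, R. F., Drton, M., Sturma, N. and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. \emph{Ann. Statist.} 50, 3174--3196.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 572--596.

Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory A} 43, 23--37.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Ann. Statist.} 40, 1682--1713.

Frot, B., Nandy, P. and Maathuis, M. H. (2019). Robust causal structure learning with some hidden variables. \emph{J. R. Statist. Soc. B} 81, 459--487.

Hausman, J. A. and Taylor, W. E. (1983). Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. \emph{Econometrica} 51, 1527--1549.

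Hill, A. B. (1965). The environment and disease: association or causation? \emph{Proc. R. Soc. Med.} 58, 295--300.

Janzing, D., Hoyer, P. O. and Sch\"olkopf, B. (2010). Telling cause from effect based on high-dimensional observations. In \emph{Proc. 27th International Conference on Machine Learning}.

Kahn, J. (2001). An entropy approach to the hard-core model on bipartite graphs. \emph{Combin. Probab. Comput.} 10, 219--237.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Am. Statist. Ass.} 111, 132--144.

Kir\'aly, F. J., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.} 16, 1391--1436.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. In \emph{Proc. 24th Conference on Uncertainty in Artificial Intelligence}.

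Lawley, D. N. (1943). A note on Karl Pearson's selection formulae. \emph{Proc. R. Soc. Edinb. A} 62, 28--30.

Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Am. Statist. Ass.} 118, 1953--1967.

Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.

Rothman, K. J. and Greenland, S. (2005). Causation and causal inference in epidemiology. \emph{Am. J. Public Health} 95, S144--S150.

Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} 7, 2003--2030.

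van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Wahl, J., Ninad, U. and Runge, J. (2023). Vector causal inference between two groups of variables. In \emph{Proc. 37th AAAI Conference on Artificial Intelligence}.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45, 1863--1894.

Wu, Y., Liu, M., Yan, J., Fu, Y., Wang, S., Wang, Y. and Sun, X. (2023). The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283.

Yu, M., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.

\endgroup
\end{document}
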